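\documentclass[a4paper]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setenumerate[1]{label=(\roman*)}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\fd}{\mathfrak{d}}
\newcommand{\dTV}{d_{\mathrm{TV}}}
\newcommand{\dHel}{d_{\mathrm{H}}}
\newcommand{\dKL}{d_{\mathrm{KL}}}
\newcommand{\W}{\mathrm{W}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\essinf}{ess\,inf}
\DeclareMathOperator{\esssup}{ess\,sup}

\begin{document}
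\title{Necessary and sufficient conditions for two-sided Lipschitz stability of Bayesian posteriors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cvetkovi\'c and Lie (2025) proved matching upper and lower bounds for the misfit-to-posterior map in the total variation and Hellinger metrics, assuming bounded misfits. They left the Kullback--Leibler divergence and the 1-Wasserstein metric open. We determine exactly when each of these four discrepancies is comparable to its linearisation, for an arbitrary reference misfit and possibly unbounded $L$-Lipschitz perturbations. The answer is the same in all four cases and depends only on the expansion rate $\lambda$ of the reference posterior: the upper bound holds if and only if $L<\lambda$, and the lower bound holds if and only if $\lambda>0$. On unbounded spaces the 1-Wasserstein cost is truncated, which we show to be unavoidable. The result extends to the untruncated $p$-Wasserstein metrics, $1<p<\infty$, for posteriors comparable to a log-concave measure on a Hilbert space. For bounded misfits, Lipschitz in the Wasserstein cases, we obtain bi-Lipschitz bounds with no constraint on the evidence. For merely H\"older misfits, we show that matching 1-Wasserstein bounds do not exist.
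\end{abstract}

\section{Introduction}

A Bayesian inverse problem on a parameter space $\Theta$ is specified by a prior $\mu$ and a negative log-likelihood $\Phi$, called the misfit. Its solution is the posterior
\[
 \mu_\Phi(\rd x):=\frac{e^{-\Phi(x)}}{Z_{\Phi,\mu}}\,\mu(\rd x),\qquad Z_{\Phi,\mu}:=\int e^{-\Phi}\,\rd\mu ,
\]
and $Z_{\Phi,\mu}$ is called the evidence. A forward model $G$, data $y$ and standard Gaussian noise give $\Phi=\frac12\|G(\cdot)-y\|^2$. Errors in $G$ or $y$ change the misfit, and the stability theory of Stuart \cite{Stuart} and Sprungk \cite{Sprungk} bounds the resulting change of the posterior from above.

Cvetkovi\'c and Lie \cite{CL} asked when there are lower bounds of the same order. Given a discrepancy $\fd$ between probability measures, they sought a single function $\mathcal F$ such that, locally,
\begin{equation}\label{eq_goal}
 C_1\,\mathcal F(\Phi_1-\Phi_2,Z_{\Phi_1,\mu},Z_{\Phi_2,\mu})\le \fd(\mu_{\Phi_1},\mu_{\Phi_2})\le C_2\,\mathcal F(\Phi_1-\Phi_2,Z_{\Phi_1,\mu},Z_{\Phi_2,\mu}),
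\end{equation}
with positive prefactors depending on $\mu$ and $\Phi_1$. For bounded misfits they found such an $\mathcal F$ in the total variation and Hellinger metrics, and deduced local bi-Lipschitz continuity on level sets of the evidence. In \cite[Section 8]{CL} they leave three problems open: \eqref{eq_goal} for the Kullback--Leibler divergence, \eqref{eq_goal} for the 1-Wasserstein metric, and matching Kullback--Leibler bounds for perturbations of the prior. They also note that boundedness excludes even linear forward models with Gaussian noise \cite[Remark 3.4]{CL}.

\subsection{Contents of this work}

We replace boundedness of the misfits by a condition that is both necessary and sufficient, and we answer the three problems.

Let $(\Theta,d)$ be a complete separable metric space, and let $A^r:=\{x: d(x,A)\le r\}$. The \emph{expansion rate} $\lambda(\pi)\in[0,\infty]$ of a Borel probability measure $\pi$ is the supremum of all $a\ge0$ for which there is $K\ge1$ such that
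\begin{equation}\label{eq_expansion}
 \pi(A)\le Ke^{-ar}\pi(A^r)\quad\text{for all $r\ge0$ and all Borel sets $A$ with }\pi(A^r)\le\tfrac12 .
\end{equation}
We perturb a misfit by functions in
\[
 \cH(L,M):=\{h:\Theta\to\R\text{ Borel}\ :\ |h(x)-h(y)|\le L\,d(x,y)+M\text{ for all }x,y\}.
\]
Thus $\cH(L,0)$ consists of the $L$-Lipschitz functions, and $\cH(0,M)$ of the functions with oscillation at most $M$. To each discrepancy $\fd$ we attach a seminorm $N_\pi$, which is its formal linearisation at $\pi$ up to a constant factor.
\begin{enumerate}[label=(\alph*)]
\item $\fd=\dTV$ and $N_\pi(h)=\|h-\pi(h)\|_{L^1_\pi}$.
\item $\fd=\dHel$, or $\fd=\dKL^{1/2}$ with its arguments in either order, and $N_\pi(h)=\|h-\pi(h)\|_{L^2_\pi}$.
\item $\fd=\W_1$ for the metric $\rho:=d\wedge D$, where $0<D<\infty$ is fixed, and $N_\pi(h)$ is
\[
 [h]_{1,\pi}:=\sup\{\Cov_\pi(f,h): f\text{ is $1$-Lipschitz for }\rho\}.
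\]
If the support of the prior has diameter at most $D$, the truncation has no effect.
\item $\Theta$ is a separable Hilbert space, $\fd=\W_p$ for the norm distance $\rho:=d$, where $1<p<\infty$, and $N_\pi(h)$ is
\[
 [h]_{p,\pi}:=\sup\{\Cov_\pi(f,h): f\in C^1_b(\Theta),\ \|\nabla f\|_{L^q_\pi}\le1\},\qquad q:=p/(p-1).
\]
In this case only, we assume that
\begin{equation}\label{eq_LC}
 \kappa^{-1}\omega\le\pi\le\kappa\,\omega\quad\text{for some $\kappa\ge1$ and some log-concave probability measure }\omega.
\end{equation}
\end{enumerate}
We set $N_\pi(h)=\infty$ if $h\notin L^1_\pi$.

\begin{theorem}\label{thm_main}
Let $\mu$ be a prior, let $\Phi:\Theta\to\R$ be a Borel misfit with finite evidence, and let $\pi=\mu_\Phi$. Fix one of the discrepancies in \textup{(a)--(d)} and $L>0$. Let $M\ge0$ in cases \textup{(a), (b)} and $M=0$ in cases \textup{(c), (d)}. Call $h$ admissible if $h\in\cH(L,M)$ and $Z_{\Phi+h,\mu}<\infty$.
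\begin{enumerate}
\item There is $C<\infty$ with $\fd(\mu_\Phi,\mu_{\Phi+h})\le C N_\pi(h)$ for all admissible $h$ if and only if $L<\lambda(\pi)$. In that case every $h\in\cH(L,M)$ is admissible.
\item There is $c>0$ with $\fd(\mu_\Phi,\mu_{\Phi+h})\ge c N_\pi(h)$ for all admissible $h$ if and only if $\lambda(\pi)>0$.
\end{enumerate}
\end{theorem}

Neither $\Phi$ nor $h$ needs to be bounded, and the two evidences may differ. The rate can be computed or estimated in standard models (Section~\ref{sec_expansion}). For instance, it is infinite for a Gaussian prior on a Hilbert space with any Lipschitz misfit. A suitable choice of $d$ also covers nonlinear model errors in the linear Gaussian problem, where $h$ grows quadratically.

For bounded misfits no expansion is needed, and the seminorm may be taken with respect to the prior.

\begin{corollary}\label{cor_main}
Let $\Phi_1,\Phi_2\in\cH(0,M)$. In cases \textup{(c), (d)} let them also be $L$-Lipschitz, and in case \textup{(d)} let $\mu$ satisfy \eqref{eq_LC}. Then
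\[
 C^{-1}N_\mu(\Phi_1-\Phi_2)\le\fd(\mu_{\Phi_1},\mu_{\Phi_2})\le C\,N_\mu(\Phi_1-\Phi_2).
\]
The constant depends only on $M$ in cases \textup{(a), (b)}, on $L,M,D$ in case \textup{(c)}, and on $L,M,p,\mu$ in case \textup{(d)}.
\end{corollary}

So the misfit-to-posterior map is bi-Lipschitz on these classes, modulo additive constants. In particular, \eqref{eq_goal} holds for $\dKL$ with $\mathcal F=\Var_\mu(\Phi_1-\Phi_2)$, and for $\W_1$ with $\mathcal F=[\Phi_1-\Phi_2]_{1,\mu}$. Proposition~\ref{prop_explicit} gives explicit prefactors for $\W_1$, and Example~\ref{ex_holder} shows that no $\mathcal F$ exists if `Lipschitz' is weakened to `H\"older'. The problem about priors is answered in Proposition~\ref{prop_prior}.

We do not optimise the constants in Theorem~\ref{thm_main}, and we do not claim that \eqref{eq_LC} is necessary in case (d).

\paragraph{Outline} Section~\ref{sec_expansion} develops the expansion rate. Sections~\ref{sec_div} and~\ref{sec_W} contain the sufficiency parts of Theorem~\ref{thm_main}, and Section~\ref{sec_nec} the necessity parts. The proofs are collected in the appendices.

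\subsection{Related literature}

The closest work is \cite{CL}. Further upper bounds for posteriors appear in \cite{GHHH,HH} for integral probability metrics, and in \cite{DM} for Wasserstein metrics by way of weighted Poincar\'e inequalities. In dimension one, Ley, Reinert and Swan \cite{LRS} bound $\W_1$ between posteriors from both sides. Their bounds agree when the density ratio is monotone.

For bounded misfits, the two Kullback--Leibler problems of \cite{CL} yield to classical arguments, and we claim no new idea there. The comparison of $\dKL$ with the second moment of a bounded log-density ratio is due to Barron and Sheu \cite{BS}, and Proposition~\ref{prop_prior} uses the perturbation argument of Holley and Stroock \cite{HS}. For unbounded ratios, Kaji \cite{Kaji} characterises when $\dHel$ controls $\dKL$ and moments of the log-ratio, through tail conditions on the given pair of densities. Our question is different: we characterise the reference measures for which bounds hold uniformly over a class of perturbations.

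Loeper \cite{Loeper}, Peyre \cite{Peyre} and Ledoux \cite{LedouxMatch} compare Wasserstein metrics with negative Sobolev norms of the difference of \emph{densities}. We use their arguments in Lemma~\ref{lem_linear}. The lower bounds in \cite{Loeper,Peyre} require bounded densities, except in dimension one. These comparisons do not give bounds in terms of the misfit, since exponentiation is not continuous in negative Sobolev norms; see Example~\ref{ex_seminorm}.

Condition \eqref{eq_expansion} is an asymptotic form of the expansion coefficient from the theory of concentration of measure \cite[Chapter 1]{LedouxBook}. That a Poincar\'e inequality implies expansion goes back to Gromov and Milman \cite{GM}. We know of no earlier result that identifies this rate as a stability threshold, or that gives the Wasserstein cases of Theorem~\ref{thm_main} or Corollary~\ref{cor_main}.

\subsection{Notation and preliminaries}

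We write $\pi(f)=\int f\,\rd\pi$ and $\|f\|_k=\|f\|_{L^k_\pi}$. The space $C^1_b(\Theta)$ consists of the bounded, continuously Fr\'echet differentiable functions with bounded gradient. For a probability density $g$ with respect to $\pi$,
\[
 \dTV(\pi,g\pi)=\tfrac12\|g-1\|_1,\qquad \dHel(\pi,g\pi)=\|\sqrt g-1\|_2,\qquad \dKL(g\pi\Vert\pi)=\pi(g\log g).
\]
We use the standard inequality $\dHel^2\le\dKL$. The distance $\W_p(\nu_0,\nu_1)$ is the minimum of $(\E\rho(X,Y)^p)^{1/p}$ over couplings $X\sim\nu_0$, $Y\sim\nu_1$.

If $\pi=\mu_\Phi$, then $\mu_{\Phi+h}=\pi_h$. Neither $\pi_h$ nor $N_\pi(h)$ changes when a constant is added to $h$. We may therefore assume that $h$ is \emph{centred}, meaning that $\pi(h>0)\le\frac12$ and $\pi(h<0)\le\frac12$. For centred $h$ we put
\[
 Z:=\pi(e^{-h})\ge\tfrac12,\qquad g:=e^{-h}/Z,\qquad \chi:=|h|\wedge1,\qquad I_k:=\pi(\chi^k)\quad(k\ge1).
\]
The letter $C$ denotes finite constants that do not depend on $h$. In the sufficiency results they depend on $\pi$ only through a pair $(a,K)$ in \eqref{eq_expansion} and, in case (d), through $\kappa$ and the second moment of $\omega$.

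\section{Expansion}\label{sec_expansion}

Appendix~\ref{app_expansion} contains the proofs for this section. The first lemma shows that it suffices to check expansion at one scale and for small sets.

\begin{lemma}\label{lem_local}
Let $r,\delta,\theta>0$. If $\pi(A)\le\theta\,\pi(A^r)$ for all Borel sets $A$ with $\pi(A^r)\le\delta$, then $\lambda(\pi)\ge r^{-1}\log(1/\theta)$.
\end{lemma}

The next lemma bounds the tails of $h$ relative to the size of $h$. The estimates therefore remain useful when $h$ is close to zero outside a set of very small measure.

\begin{lemma}\label{lem_tails}
Let $h\in\cH(L,M)$ be centred and $k\ge1$.
\begin{enumerate}
\item If $L>0$ and \eqref{eq_expansion} holds, then with $K_1:=Ke^{a(M+1)/L}$,
\[
 \pi(|h|>s)\le K_1e^{-as/L}\,\pi(|h|>\tfrac12),\qquad s\ge1 .
\]
\item If $\lambda(\pi)>0$ or $L=0$, then $\pi(|h|^k)\le CI_k$.
\item If $L<\lambda(\pi)$ or $L=0$, then $\pi(|h|^ke^{|h|})\le CI_k$. In particular $Z<\infty$.
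\end{enumerate}
For $L=0$ the constants depend only on $k$ and $M$.
\end{lemma}

On a Hilbert space, let $d_w(x,y)$ be the infimum of $\int_0^1(1+\|\gamma_t\|)\|\dot\gamma_t\|\,\rd t$ over Lipschitz paths from $x$ to $y$. Then
\begin{equation}\label{eq_dw}
 \|x-y\|\le d_w(x,y)\le(1+\|x\|+\|x-y\|)\,\|x-y\|,
\end{equation}
so $d_w$ is complete and induces the norm topology. A function whose local Lipschitz constant at each $x$ is at most $L(1+\|x\|)$ is $L$-Lipschitz for $d_w$.

\begin{proposition}\label{prop_rates}
\begin{enumerate}
\item If $\pi$ has bounded support, then $\lambda(\pi)=\infty$.
\item If $\Psi\in\cH(L,M)$ and $Z_{\Psi,\pi}<\infty$, then $\lambda(\pi_\Psi)\ge\lambda(\pi)-L$.
\item If $\pi$ satisfies \eqref{eq_LC}, then $\lambda(\pi)>0$.
\item Let $\pi$ be Gaussian on a separable Hilbert space, and let $\sigma^2>0$ be the largest eigenvalue of its covariance. Then $\lambda(\pi)=\infty$ for the norm distance, and $\lambda(\pi)=\sigma^{-2}$ for $d_w$.
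\end{enumerate}
\end{proposition}

By (iii), all the lower bounds of Theorem~\ref{thm_main} hold when the prior is log-concave and the misfit is the sum of a continuous convex function and a bounded function.

\begin{example}[Model error in the linear Gaussian problem]
Let $\mu$ be Gaussian, let $G:\Theta\to\R^n$ be bounded and linear, and let $\Phi(x)=\frac12\|Gx-y\|^2$. Then $\pi=\mu_\Phi$ is Gaussian; define $\sigma^2$ as above. Replace $G$ by $G+\mathcal E$, where $\mathcal E$ is any $\epsilon$-Lipschitz map with $\|\mathcal E(0)\|\le\epsilon$. The misfit changes by
\[
 h(x)=\langle\mathcal E(x),Gx-y\rangle+\tfrac12\|\mathcal E(x)\|^2 ,
\]
which is $L$-Lipschitz for $d_w$ with $L=2\epsilon(\|G\|\vee\|y\|)+\epsilon^2$. In cases (a) and (b), the lower bounds therefore hold for every $\epsilon$, and the matching upper bounds hold when $L\sigma^2<1$. Both are uniform in $\mathcal E$.
\end{example}

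\section{Bounds in the total variation metric, Hellinger metric and Kullback--Leibler divergence}\label{sec_div}

Appendix~\ref{app_div} contains the proofs for this section.

\subsection{Perturbations of the misfit}

\begin{proposition}\label{prop_div}
Consider case \textup{(a)} or \textup{(b)}, and let $h\in\cH(L,M)$ satisfy $\pi(e^{-h})<\infty$.
\begin{enumerate}
\item If $L<\lambda(\pi)$ or $L=0$, then $\fd(\pi,\pi_h)\le CN_\pi(h)$.
\item If $\lambda(\pi)>0$ or $L=0$, then $N_\pi(h)\le C\,\fd(\pi,\pi_h)$.
\end{enumerate}
For $L=0$ the constants depend only on $M$.
\end{proposition}

The case $L=0$ uses no topology. For bounded misfits it recovers the two-sided bounds of \cite[Propositions 3.2 and 4.1]{CL}, up to the prefactors. For small perturbations, the Kullback--Leibler bounds of \cite[Section 5]{CL} are linear in the perturbation from above and quadratic from below. Proposition~\ref{prop_div} identifies the variance as the correct order, also for unbounded perturbations.

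\subsection{Perturbations of the prior}

If $\mu_2\propto e^{-h}\mu_1$, then $(\mu_2)_\Phi=(\mu_1)_{\Phi+h}$, so Theorem~\ref{thm_main} also applies to such changes of the prior. For general priors we have the following.

\begin{proposition}\label{prop_prior}
Let $0<\dKL(\mu_1\Vert\mu_2)<\infty$ and $Z_{\Phi,\mu_i}<\infty$ for $i=1,2$. Then
\[
 \frac{\essinf_{\mu_2}e^{-\Phi}}{Z_{\Phi,\mu_1}}\le\frac{\dKL((\mu_1)_\Phi\Vert(\mu_2)_\Phi)}{\dKL(\mu_1\Vert\mu_2)}\le\frac{\esssup_{\mu_2}e^{-\Phi}}{Z_{\Phi,\mu_1}} .
\]
If $\mu_2$ is nonatomic, each bound is approached by priors $\mu_1$ that have the same evidence as $\mu_2$ and whose densities $\rd\mu_1/\rd\mu_2$ tend to $1$ uniformly.
\end{proposition}

\begin{remark}[Role of the evidence]
If $\essinf_{\mu_2}\Phi=0$ and $\mu_2$ is nonatomic, the worst-case ratio above on the evidence level set is exactly $1/Z_{\Phi,\mu_2}$; compare \cite{GW}. In this sense sensitivity grows as the evidence vanishes. It need not grow for a fixed perturbation, since the prefactor $\exp(-\|\Phi\|_{L^\infty_\mu})/Z_{\Phi,\mu}$ in the lower bounds of \cite{CL} never exceeds $1$. For example, let $\mu$ be uniform on $[-1,1]$, $\Phi_n(x)=nx^2$ and $h(x)=x$. The evidence tends to zero, and Proposition~\ref{prop_div} with $L=0$ shows that $\dTV(\mu_{\Phi_n},\mu_{\Phi_n+h})$ is of order $n^{-1/2}$.
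\end{remark}

\section{Bounds in Wasserstein metrics}\label{sec_W}

Appendix~\ref{app_W} contains the proofs for this section and the proof of Corollary~\ref{cor_main}. The value $p=1$ refers to case (c), and $p>1$ to case (d).

\subsection{Perturbations of the misfit}

\begin{proposition}\label{prop_W}
Let $L>0$, and let $h\in\cH(L,0)$ satisfy $\pi(e^{-h})<\infty$.
\begin{enumerate}
\item If $L<\lambda(\pi)$, then $\W_p(\pi,\pi_h)\le C[h]_{p,\pi}$.
\item If $\lambda(\pi)>0$, then $[h]_{p,\pi}\le C\,\W_p(\pi,\pi_h)$.
\item If also $h\in\cH(0,M)$, both bounds hold regardless of $\lambda(\pi)$. The constants then depend only on $L,M,D$ if $p=1$, and on $L,M,p,\kappa,\omega$ if $p>1$.
\end{enumerate}
\end{proposition}

The proof has two main steps. The error made in linearising $e^{-h}$ on $\{|h|\le1\}$ has size $\|h\|_{2p}^2$, which need not be small compared with $[h]_{p,\pi}$. We show that it is bounded by multiples of both $[h]_{p,\pi}$ and $\W_p(\pi,\pi_h)$. For this we test against monotone functions of $h$, developing the choice of $e^{-\Phi_1}-e^{-\Phi_2}$ as a test function in \cite[Proposition 6.1]{CL}. For the upper bound, we then use expansion to spread the unbounded part of the density $g$ into a bounded one at small transport cost.

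For priors with bounded support, a direct argument gives explicit prefactors.

\begin{proposition}\label{prop_explicit}
Let the support of $\mu$ have diameter at most $D$, and let $\Phi_1,\Phi_2$ be nonnegative and $L$-Lipschitz on it. Then
\[
 \frac{\exp(-\|\Phi_1\|_{L^\infty_\mu})}{(1+2LD)^2\,Z_{\Phi_1,\mu}}\,[\Phi_1-\Phi_2]_{1,\mu}
 \le\W_1(\mu_{\Phi_1},\mu_{\Phi_2})\le
 \frac{1+3LD}{Z_{\Phi_1,\mu}\wedge Z_{\Phi_2,\mu}}\,[\Phi_1-\Phi_2]_{1,\mu}.
\]
\end{proposition}

The upper bound in \cite[Proposition 6.1]{CL} uses $\|\Phi_1-\Phi_2\|_{L^1_\mu}$, while the explicit lower bound there uses a different quantity and requires equal evidences. One always has $[h]_{1,\mu}\le D\|h\|_{L^1_\mu}$, and the gap can be large. For $\mu$ uniform on $[0,1]$ and $h(x)=n^{-1}\sin(2\pi nx)$, the two sides have orders $n^{-2}$ and $n^{-1}$.

\subsection{Sharpness of the hypotheses}

In this subsection $\W_1$ is taken for the usual distance on $\R$. Fix a smooth, odd, nonzero function $\phi$ supported in $[-1,1]$, with $0\le\phi\le\frac12$ on $[0,1]$.

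\begin{example}[No matching bounds for H\"older misfits]\label{ex_holder}
Let $\mu$ be uniform on $[-1,1]$, $0<\alpha<1$ and $n\ge3$. Define $e^{-\Psi}=1+b$ and $e^{-h_n}=1+w_n$, where
\[
 b(x)=\sgn(x)\,(|x|-\tfrac12)_+^\alpha,\qquad w_n(x)=e^{-n}\phi\big(n(|x|-\tfrac12)\big).
\]
Then $\Psi$ is $\alpha$-H\"older and $h_n\to0$ in every $C^k$ norm. Since $b$ is odd and $w_n$ is even with mean zero, the misfits $0$, $h_n$, $\Psi$ and $\Psi+h_n$ all have evidence $1$. So any $\mathcal F$ in \eqref{eq_goal} takes the same value on the pairs $(0,h_n)$ and $(\Psi,\Psi+h_n)$.

The function $w_n$ is supported on two intervals of length $2/n$ and integrates to zero on each. Hence $\W_1(\mu,\mu_{h_n})\le Ce^{-n}n^{-2}$. Testing against $f(x)=x$ gives
\[
 \W_1(\mu_\Psi,\mu_{\Psi+h_n})\ge\int x(1+b)w_n\,\rd\mu=\int x\,b\,w_n\,\rd\mu\ge C^{-1}e^{-n}n^{-1-\alpha}.
\]
The ratio of the two distances diverges, so no $\mathcal F$ satisfies \eqref{eq_goal} at both $\Phi_1=0$ and $\Phi_1=\Psi$.
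\end{example}

\begin{example}[Rough perturbations and untruncated cost]\label{ex_seminorm}
If $\W_1(\pi,\pi_h)$ is comparable to some seminorm on a class containing $h$ and $2h$, then $\W_1(\pi,\pi_{2h})\le C\,\W_1(\pi,\pi_h)$. Let $\pi$ have mean zero, and let $e^{-h}=1+w$ with $\pi(w)=0$ and $|w|\le\frac12$. Testing against $f(x)=x$ gives
\[
 (1+\pi(w^2))\,\W_1(\pi,\pi_{2h})\ge\int xw^2\,\rd\pi-2\W_1(\pi,\pi_h).
\]
So no seminorm works if $\int xw^2\rd\pi/\W_1(\pi,\pi_h)$ is unbounded. This happens in the following two situations.
\begin{enumerate}
\item Let $\pi$ be uniform on $[-1,1]$ and $w(x)=\frac12n^{-\alpha}\sin(2\pi nx)\ind_{[0,1]}(x)$, with $0<\alpha<1$. The numerator has order $n^{-2\alpha}$ and the denominator $n^{-1-\alpha}$, while $h\to0$ uniformly. Hence $M=0$ is needed in case (c).
\item Let $\pi$ be standard Gaussian and $w(x)=n^{-3/2}\phi(n(x-n))e^{(x^2-n^2)/2}$. With $\eta=\pi(|x-n|\le1/n)$, the numerator has order $n^{-2}\eta$ and the denominator is $O(n^{-5/2}\eta)$. The Lipschitz constant of $h$ is $O(n^{-1/2})$. Hence $D<\infty$ is needed in case (c), even when $\lambda(\pi)=\infty$.
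\end{enumerate}
\end{example}

\section{Necessity of expansion}\label{sec_nec}

\begin{proposition}\label{prop_nec}
Fix $L>0$ and one of the discrepancies in \textup{(a)--(d)}.
\begin{enumerate}
\item If $\fd(\pi,\pi_h)\le CN_\pi(h)$ for all bounded $L$-Lipschitz $h$, then $\lambda(\pi)>L$.
\item If $N_\pi(h)\le C\,\fd(\pi,\pi_h)$ for all bounded $L$-Lipschitz $h$, then $\lambda(\pi)>0$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app_nec}. The strict inequality in (i) shows that the upper bound fails at $L=\lambda(\pi)$ whenever this number is positive and finite. Theorem~\ref{thm_main} follows by combining Lemma~\ref{lem_tails}(iii) with Propositions~\ref{prop_div}, \ref{prop_W} and~\ref{prop_nec}.

\section{Conclusion}

One geometric quantity, the expansion rate of the reference posterior, decides whether the effect of Lipschitz perturbations of the misfit is uniformly comparable to its linearisation. As a consequence, such a bound in any one of the cases (a)--(c) implies the corresponding bound in all of them, and an upper bound for one Lipschitz constant extends to a slightly larger one. The 1-Wasserstein problem of \cite{CL} has a positive answer for Lipschitz misfits and every prior with bounded support, and a negative answer for H\"older misfits. We have not determined how far \eqref{eq_LC} can be relaxed for $p>1$.

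\appendix

\section{Auxiliary results}

We use the following published results.
\begin{enumerate}[label=(R\arabic*)]
\item \cite[Theorem 11]{Strassen}. Let $P,Q$ be Borel probability measures on Polish spaces, and let $\Gamma$ be a closed subset of their product. If $P(A)\le Q(\{y:(x,y)\in\Gamma\text{ for some }x\in A\})$ for all Borel $A$, then some coupling of $P$ and $Q$ is concentrated on $\Gamma$.
\item Gaussian isoperimetry \cite{Borell75}. Let $\pi$ and $\sigma$ be as in Proposition~\ref{prop_rates}(iv), and let $F$ be the standard normal distribution function. If $\pi(A)=F(-a)$, then $\pi(A^{\sigma t})\ge F(-a+t)$ for $t\ge0$, where the neighbourhood is taken in the norm.
\item A log-concave probability measure on a separable Hilbert space has finite moments of all orders \cite{Borell74}. There is a universal $C_0$ such that $\nu(|f-m|)\le C_0\,\nu(\|\cdot\|^2)^{1/2}\,\nu(\|\nabla f\|)$ for every log-concave probability measure $\nu$ on $\R^n$, every $f\in C^1_b(\R^n)$ and every median $m$ of $f$ \cite{Bobkov}.
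\item \cite[Theorem 8.3.1]{AGS}. Let $p>1$, and let $(\nu_t)_{t\in[0,1]}$ be a weakly continuous curve of probability measures with finite $p$th moments on a separable Hilbert space. If $\frac{\rd}{\rd t}\nu_t(f)=\nu_t(\langle\nabla f,v_t\rangle)$ for a Borel field $v$ and all $f\in C^1_b$, then $\W_p(\nu_0,\nu_1)\le\int_0^1\|v_t\|_{L^p_{\nu_t}}\rd t$.
\item Displacement convexity \cite[Theorem 9.4.12]{AGS}. Let $\omega$ be a log-concave probability measure on a separable Hilbert space, and let $p,k>1$. Put $U(\nu)=\omega((\rd\nu/\rd\omega)^k)$ if $\nu\ll\omega$, and $U(\nu)=\infty$ otherwise. Probability measures $\nu_0,\nu_1$ with finite $p$th moments have a $\W_p$-optimal coupling $(X,Y)$ such that the laws $\nu_t$ of $(1-t)X+tY$ satisfy $U(\nu_t)\le(1-t)U(\nu_0)+tU(\nu_1)$.
\end{enumerate}

\begin{lemma}\label{lem_median}
Let $h$ be centred.
\begin{enumerate}
\item Let $\psi_1,\psi_2$ be nondecreasing and vanish at $0$, and let $\psi_1(h)$, $\psi_2(h)$ and their product be integrable. Then $\Cov_\pi(\psi_1(h),\psi_2(h))\ge\frac12\pi(\psi_1(h)\psi_2(h))$. In particular $\|h\|_2^2\le2\Var_\pi(h)$.
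\item If $Z<\infty$, $k\ge1$ and $f_k:=\sgn(h)\chi^{k-1}$, then $\pi(f_k)-\pi_h(f_k)\ge I_k/13$.
\end{enumerate}
\end{lemma}

\begin{proof}
Proof of (i): Let $S,T$ be independent, each with the law of $h$ under $\pi$. The covariance equals $\frac12\E[(\psi_1(S)-\psi_1(T))(\psi_2(S)-\psi_2(T))]$. The integrand is nonnegative, and on $\{ST\le0\}$ it is at least $\psi_1(S)\psi_2(S)+\psi_1(T)\psi_2(T)$. By symmetry the covariance is at least $\E[\psi_1(S)\psi_2(S)\ind_{\{ST\le0\}}]$. Given $S$, the event $ST\le0$ has probability at least $\frac12$.

Proof of (ii): Let $J=\pi(\chi^{k-1}|1-e^{-h}|)$. By (i),
\[
 \pi(f_k)-\pi_h(f_k)=Z^{-1}\Cov_\pi(f_k,1-e^{-h})\ge J/(2Z).
\]
Since $e^{-h}\le e+(e^{-h}-1)\ind_{\{h<-1\}}$, we have $Z\le e+J$. Since $|1-e^{-h}|\ge\chi/2$, we have $J\ge I_k/2$. The function $J\mapsto J/(e+J)$ increases and $I_k\le1$, so $J/(2Z)\ge I_k/(4e+2)\ge I_k/13$.
\end{proof}

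On a separable Hilbert space, let $P_n$ be finite-rank orthogonal projections increasing to the identity. If $u$ is $L$-Lipschitz, mollify its restriction to the range of $P_n$ at scale $1/n$ and compose with $P_n$. This gives $L$-Lipschitz $C^1$ functions $u_n\to u$ pointwise, with $\inf u\le u_n\le\sup u$. We call them the \emph{smooth approximations} of $u$.

\begin{lemma}\label{lem_poincare}
If \eqref{eq_LC} holds and $1<q<\infty$, then $\|f-\pi(f)\|_q\le C\|\nabla f\|_q$ for all $f\in C^1_b(\Theta)$.
\end{lemma}

\begin{proof}
The image $\nu$ of $\omega$ under $P_n$ is log-concave, and its second moment is at most that of $\omega$. Let $m$ be a $\nu$-median of $f$. Applying (R3) to $|f-m|^{q-1}(f-m)$ and using H\"older's inequality gives $\|f-m\|_{L^q_\nu}\le C\|\nabla f\|_{L^q_\nu}$, with $C$ independent of $n$. For every probability measure $\nu$ and every $q\ge1$,
\begin{equation}\label{eq_centre}
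 \inf_{c\in\R}\|f-c\|_{L^q_\nu}\le\|f-\nu(f)\|_{L^q_\nu}\le2\inf_{c\in\R}\|f-c\|_{L^q_\nu}.
\end{equation}
We may thus replace $m$ by the mean. Letting $n\to\infty$ proves the claim for $\omega$, by bounded convergence. It transfers to $\pi$ by \eqref{eq_LC} and \eqref{eq_centre}.
\end{proof}

Parts (ii) and (iii) of the next lemma adapt the arguments of \cite{Loeper,Peyre,LedouxMatch}. From now on $[w]$ stands for $[w]_{p,\pi}$. It is a seminorm that vanishes on constants.

\begin{lemma}\label{lem_linear}
Consider case \textup{(c)} or \textup{(d)}.
\begin{enumerate}
\item $[w]\le C\|w\|_p$ for all $w\in L^p_\pi$.
\item $\W_p(\pi,w\pi)\le p\,[w]$ for every bounded probability density $w$.
\item Let $\gamma$ be a measure on $\Theta^2$ with marginals $w_0\pi$ and $w_1\pi$, where $w_0,w_1\le B$. Then $[w_1-w_0]\le C_B\,(\int\rho^p\,\rd\gamma)^{1/p}$.
\end{enumerate}
\end{lemma}

\begin{proof}
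Let $p=1$. Test functions satisfy $|f-\pi(f)|\le D$, which gives (i). Part (ii) is Kantorovich--Rubinstein duality. Part (iii) follows from $\Cov_\pi(f,w_1-w_0)=\int(f(y)-f(x))\,\rd\gamma$.

Let $p>1$. Part (i) follows from H\"older's inequality and Lemma~\ref{lem_poincare}.

Proof of (ii): By Lemma~\ref{lem_poincare}, $\pi(f(w-1))=\Cov_\pi(f,w)$ is a well-defined linear functional of $\nabla f\in L^q_\pi$, and its norm is $[w]$. The Hahn--Banach theorem gives a vector field $\xi$ with $\|\xi\|_p=[w]$ and $\pi(f(w-1))=\pi(\langle\nabla f,\xi\rangle)$. Put $w_t=1-t+tw\ge1-t$. The curve $w_t\pi$ satisfies the hypothesis of (R4) with $v_t=\xi/w_t$, and the norm of $v_t$ in $L^p_{w_t\pi}$ is at most $(1-t)^{-1/q}[w]$. The integral of this bound is $p[w]$.

Proof of (iii): Let $s>0$ be the mass of $\gamma$, and let $\nu_i=w_i\pi/s\le(\kappa B/s)\,\omega$. Take the coupling from (R5) for some $k>1$. The densities $\rd\nu_t/\rd\omega$ have $L^k_\omega$ norm at most $\kappa B/s$. With $k'=k/(k-1)$, two applications of H\"older's inequality give
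\[
 |\nu_1(f)-\nu_0(f)|\le\W_p(\nu_0,\nu_1)\int_0^1\|\nabla f\|_{L^q_{\nu_t}}\rd t
 \le\W_p(\nu_0,\nu_1)\Big(\frac{\kappa B}{s}\Big)^{1/q}\|\nabla f\|_{L^{qk'}_\omega}.
\]
Let $k\to\infty$, use $\omega\le\kappa\pi$ and $\W_p(\nu_0,\nu_1)^p\le s^{-1}\int\rho^p\rd\gamma$, and multiply by $s$. This proves (iii) with $C_B=(\kappa^2B)^{1/q}$.
\end{proof}

\section{Proofs of expansion properties}\label{app_expansion}

\begin{proof}[Proof of Lemma~\ref{lem_local}]
We may assume $\theta=e^{-ar}$ with $a>0$. Choose a ball $B$ with $\pi(B)>\frac12\vee(1-\delta)$, and let $r_0$ be its diameter. Suppose that $s\ge r_0$ and $\pi(A^s)\le\frac12$. Then $A^{s-r_0}$ does not meet $B$, since otherwise $B\subset A^s$. Hence $\pi(A^{s-r_0})\le\delta$. Let $j=\lfloor(s-r_0)/r\rfloor$. As $(A^{ir})^r\subset A^{(i+1)r}$, we can apply the hypothesis to $A^{ir}$ for $0\le i<j$. This gives
\[
 \pi(A)\le\theta^j\pi(A^s)\le e^{a(r+r_0)}e^{-as}\pi(A^s).
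\]
For $s<r_0$ the inequality between the outer terms is trivial.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem_tails}]
Part (i) is trivial for $s\le M+1$. For larger $s$, let $A=\{h>s\}$ and $r=(s-M-1)/L$. Then $A^r\subset\{h\ge1\}$, which has measure at most $\frac12$. By \eqref{eq_expansion}, $\pi(h>s)\le K_1e^{-as/L}\pi(h>\frac12)$. Add the same bound for $-h$.

If $L=0$, then $|h|\le M$, so $|h|\le(M\vee1)\chi$, and (ii) and (iii) follow. Let $L>0$. The set $\{|h|\le1\}$ contributes at most $eI_k$ to either integral. By (i) and $\pi(|h|>\frac12)\le2^kI_k$, the set $\{j<|h|\le j+1\}$ has measure at most $2^kK_1e^{-aj/L}I_k$. Sum over $j\ge1$, choosing $a>0$ for (ii) and $a>L$ for (iii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_rates}]
Proof of (i): If $r$ exceeds the diameter of the support and $\pi(A^r)\le\frac12$, then $\pi(A)=0$. Apply Lemma~\ref{lem_local} with $\theta\to0$.

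Proof of (ii): Let $\ell=\rd\pi_\Psi/\rd\pi$, and let $(a,K)$ satisfy \eqref{eq_expansion}. Since $\pi\ll\pi_\Psi$, there is $\delta>0$ such that $\pi_\Psi(A^r)\le\delta$ implies $\pi(A^r)\le\frac12$. Moreover $(A\cap\{\ell>t\})^r\subset A^r\cap\{\ell\ge te^{-Lr-M}\}$. So if $\pi_\Psi(A^r)\le\delta$, then
\[
 \pi_\Psi(A)=\int_0^\infty\pi(A\cap\{\ell>t\})\,\rd t\le Ke^{M-(a-L)r}\pi_\Psi(A^r).
\]
Apply Lemma~\ref{lem_local}, let $r\to\infty$, and take the supremum over $a$.

Proof of (iii): Choose $\psi\in C^1_b(\R)$ with $\psi(0)=1$, $\psi=0$ on $[r,\infty)$ and $|\psi'|\le2/r$. Let $u_n$ be the smooth approximations of $u=d(\cdot,A)$. Applying Lemma~\ref{lem_poincare} with $q=2$ to $\psi(u_n)$ and letting $n\to\infty$ gives
\[
 \pi(A)(1-\pi(A^r))\le\Var_\pi(\psi(u))\le C\pi(\psi'(u)^2)\le4Cr^{-2}\pi(A^r).
\]
For large $r$, Lemma~\ref{lem_local} applies with $\delta=\theta=\frac12$.

Proof of (iv): A shift of the integration variable gives $F(-b-t)\le e^{-bt-t^2/2}F(-b)$ for $b,t\ge0$. Let $\pi(A)=F(-a)>0$, and suppose that the norm neighbourhood $A'$ of $A$ of radius $\sigma t$ has measure at most $\frac12$. By (R2), $t\le a$ and
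\begin{equation}\label{eq_gauss}
 \pi(A)\le e^{-at+t^2/2}\pi(A')\le e^{-t^2/2}\pi(A').
\end{equation}
This proves that $\lambda(\pi)=\infty$ for the norm distance.

From now on, $A^r$ refers to $d_w$. Fix $r,\epsilon>0$, and let $\pi(A^r)\le\delta$, with $\delta<\frac12$ chosen below. The function $V(x)=\|x\|+\frac12\|x\|^2$ is $1$-Lipschitz for $d_w$. For an integer $j\ge0$ let $A_j=A\cap\{j\le V<j+1\}$, and suppose that $\pi(A_j)=F(-a)>0$. Choose $R_0$ with $\pi(\|x\|\le R_0)>\frac12$. By (R2), the norm neighbourhood of $A_j$ of radius $\sigma a$ meets this ball. The norm varies by at most $1$ on $A_j$, so $\|x\|\le1+R_0+\sigma a$ there.

Put $t=r/((1+\epsilon)\sigma^2a)$. Since $a\ge-F^{-1}(\delta)$, we can choose $\delta$, independently of $A$ and $j$, so that $t\le1$ and $2+R_0+\sigma\le\epsilon\sigma a$. By \eqref{eq_dw}, the norm neighbourhood of $A_j$ of radius $\sigma t$ then lies in $A_j^r$, and \eqref{eq_gauss} gives
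\[
 \pi(A_j)\le\exp\Big(\frac12-\frac{r}{(1+\epsilon)\sigma^2}\Big)\pi(A_j^r).
\]
Since $A_j^r\subset\{j-r\le V\le j+1+r\}$, we have $\sum_j\pi(A_j^r)\le(2r+2)\pi(A^r)$. Sum over $j$, apply Lemma~\ref{lem_local}, and let $r\to\infty$ and then $\epsilon\to0$. This yields $\lambda(\pi)\ge\sigma^{-2}$.

Conversely, let $e_1$ be a unit eigenvector for $\sigma^2$. The function $h(x)=-\frac L2\langle x,e_1\rangle^2$ is $L$-Lipschitz for $d_w$, and $\pi(e^{-h})=\infty$ if $L>\sigma^{-2}$. By Lemma~\ref{lem_tails}(iii), $\lambda(\pi)\le\sigma^{-2}$.
\end{proof}

\section{Proofs of total variation, Hellinger and Kullback--Leibler bounds}\label{app_div}

\begin{proof}[Proof of Proposition~\ref{prop_div}]
Let $h$ be centred.

Proof of (i): We use $|1-e^{-h}|\le|h|e^{|h|}$ and Lemma~\ref{lem_tails}(iii). Since $\|g-e^{-h}\|_1=|1-Z|\le\|1-e^{-h}\|_1$,
\[
 \dTV(\pi,\pi_h)\le\|1-e^{-h}\|_1\le CI_1\le C\|h\|_1\le C\|h-\pi(h)\|_1 .
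\]
The last step holds because a median minimises the mean absolute deviation. Next, using $Z\ge\frac12$ and $I_1^2\le I_2$,
\begin{align*}
 \dKL(\pi\Vert\pi_h)+\dKL(\pi_h\Vert\pi)&=\pi(h)-\pi_h(h)=Z^{-1}\Cov_\pi(h,1-e^{-h})\\
 &\le2\pi(h^2e^{|h|})+2\pi(|h|)\,\pi(|h|e^{|h|})\le CI_2 .
\end{align*}
By Lemma~\ref{lem_median}(i), $I_2\le2\Var_\pi(h)$. The Hellinger bound follows from $\dHel^2\le\dKL$.

Proof of (ii): By Lemma~\ref{lem_tails}(ii), $\|h-\pi(h)\|_k\le CI_k^{1/k}$ for $k=1,2$. Since $|f_1|\le1$, Lemma~\ref{lem_median}(ii) gives $I_1\le26\,\dTV(\pi,\pi_h)$. Write $H=\dHel(\pi,\pi_h)$ and $1-g=2(1-\sqrt g)-(1-\sqrt g)^2$. As $|f_2|=\chi\le1$, the same lemma gives
\[
 I_2/13\le\pi(f_2(1-g))\le2HI_2^{1/2}+H^2 .
\]
Hence $I_2^{1/2}\le27H$. The Kullback--Leibler bounds again follow from $\dHel^2\le\dKL$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_prior}]
Let $w=\rd\mu_1/\rd\mu_2$, $Z_i=Z_{\Phi,\mu_i}$, and $\varphi_c(s)=s\log(s/c)-s+c\ge0$ for $c>0$. The density of $(\mu_1)_\Phi$ with respect to $(\mu_2)_\Phi$ is $wZ_2/Z_1$. Therefore
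\[
 \int\varphi_c(w)e^{-\Phi}\,\rd\mu_2=Z_1\,\dKL((\mu_1)_\Phi\Vert(\mu_2)_\Phi)+Z_2\,\varphi_c(Z_1/Z_2).
\]
The minimum over $c$ is the first term on the right. Likewise, $\min_c\int\varphi_c(w)\,\rd\mu_2=\dKL(\mu_1\Vert\mu_2)$. Bounding $e^{-\Phi}$ by its essential infimum and supremum proves both inequalities.

Let $\mu_2$ be nonatomic and $\mu_2(S)>0$. By Lyapunov's convexity theorem, $S$ splits into sets $S_+,S_-$ that have equal mass under $\mu_2$ and equal mass under $(\mu_2)_\Phi$. Take $w=1+t(\ind_{S_+}-\ind_{S_-})$ with $0<t<1$. Then $Z_1=Z_2$, and for every $t$ the ratio of the divergences is $(\mu_2)_\Phi(S)/\mu_2(S)$. This is the $\mu_2$-average of $e^{-\Phi}/Z_2$ over $S$. Sublevel and superlevel sets of $\Phi$ make it approach either bound.
\end{proof}

\section{Proofs of Wasserstein bounds}\label{app_W}

\begin{proof}[Proof of Proposition~\ref{prop_W}]
Let $h$ be centred. Write $I=I_{2p}$, $W=\W_p(\pi,\pi_h)$ and $S=\{|h|\le1\}$. The function $f_2=\sgn(h)\chi$ is $L'$-Lipschitz for $\rho$, where $L'=L\vee(2/D)$ if $p=1$ and $L'=L$ if $p>1$.

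Under each of the hypotheses (i)--(iii), Lemma~\ref{lem_tails}(ii) gives $\pi(|h|^k)\le CI_k$; for (iii) we apply it to the class $\cH(0,M)$. The inequality $|e^{-h}\ind_S-1+h|\le2h^2$ holds everywhere. Hence, by Lemma~\ref{lem_linear}(i),
\begin{equation}\label{eq_lin}
 \big|\,Z[g\ind_S]-[h]\,\big|\le C\|h^2\|_p\le CI^{1/p}.
\end{equation}

\textbf{Step 1: $I^{1/p}\le C[h]$.}
For $p=1$, Lemma~\ref{lem_median}(i) gives $I/2\le\Cov_\pi(f_2,h)\le L'[h]$. For $p>1$, let $\psi(s)=|\tanh s|^{2p-2}\tanh s$, so that $\psi\in C_b^1(\R)$. The smooth approximations $h_n$ of $h$ satisfy $\Cov_\pi(\psi(h_n),h)\le L[h]\,\|\psi'(h_n)\|_q$. Let $n\to\infty$. Since $\chi/2\le|\tanh h|\le\chi$ and $(2p-2)q=2p$, Lemma~\ref{lem_median}(i) gives
\[
 2^{-2p}I\le\Cov_\pi(\psi(h),h)\le(2p-1)L\,[h]\,I^{1/q}.
\]

\textbf{Step 2: $I^{1/p}\le CW$ and $m:=\pi_h(S^c)\le CW^p$.}
We may assume $W<\infty$. Let $(X,Y)$ be an optimal coupling of $\pi$ and $\pi_h$, and let $\Delta=L'\rho(X,Y)$. Then $\chi(Y)\le\chi(X)+(\Delta\wedge1)\le\chi(X)+\Delta^{1/2}$. As $f_{2p}=|f_2|^{2p-2}f_2$, the mean value theorem gives
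\[
 |f_{2p}(X)-f_{2p}(Y)|\le(2p-1)\,\Delta\,\big(\chi(X)+\Delta^{1/2}\big)^{2p-2}.
\]
Put $s=I^{1/(2p)}$ and $t=(L'W)^{1/2}$, the $L^{2p}$ norms of $\chi(X)$ and $\Delta^{1/2}$. By Lemma~\ref{lem_median}(ii) and the inequalities of H\"older and Minkowski,
\[
 s^{2p}\le13(2p-1)\,t^2(s+t)^{2p-2}.
\]
So either $s\le t$, or $s^2\le13(2p-1)4^{p-1}t^2$. This proves the first claim. If $Y\notin S$, then $\chi(X)\ge\frac12$ or $\Delta\ge\frac12$. By Markov's inequality, $m\le4^pI+(2L'W)^p\le CW^p$.

\textbf{Step 3: the lower bound.}
If $m\ge\frac12$, then $[h]\le C\|h\|_p\le C$, while $W\ge1/C$ by Step 2. So let $m<\frac12$. Then $Z=\pi(e^{-h}\ind_S)/(1-m)\le2e$.

Restrict the law of $(X,Y)$ to $\Theta\times S$. Its second marginal is $g\ind_S\pi$, and $g\ind_S\le2e$. Its first marginal is $(1-w)\pi$ for some $w$ with $0\le w\le1$ and $\pi(w)=m$. By Lemma~\ref{lem_linear}(iii) and (i),
\[
 [g\ind_S]\le[g\ind_S-(1-w)]+[w]\le CW+Cm^{1/p}\le CW.
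\]
With \eqref{eq_lin} and Step 2, this gives $[h]\le CW$.

\textbf{Step 4: spreading the tail.}
We claim that under hypothesis (i) or (iii) there is a function $v$ such that $\tilde g:=g\ind_S+v$ is a probability density and
\begin{equation}\label{eq_spread}
 0\le v\le C,\qquad\pi(v)\le CI,\qquad\W_p(\pi_h,\tilde g\pi)^p\le CI .
\end{equation}
Under (iii) take $v=g\ind_{S^c}$, noting that $g\le2e^M$ and $\pi(S^c)\le I$.

Under (i), choose $(a,K)$ in \eqref{eq_expansion} with $\beta:=a/L>1$. Let $K_1\ge K$ be as in Lemma~\ref{lem_tails}(i), and let $\tau=\pi(|h|>\frac12)\le4^pI$. For $j\ge1$ put
\[
 \nu_j=g\,\ind_{\{j<|h|\le j+1\}}\,\pi,\qquad b_j=4K_1e^{j+1-\beta j}.
\]
Then $\nu_j\le2e^{j+1}\pi$, and the mass $m_j$ of $\nu_j$ is at most $b_j\tau/2$ by Lemma~\ref{lem_tails}(i). For every Borel set $A$,
\begin{equation}\label{eq_hall}
 \nu_j(A)\le b_j\,\pi(A^{j/L}).
\end{equation}
Indeed, this follows from \eqref{eq_expansion} if $\pi(A^{j/L})\le\frac12$, and from $m_j\le b_j/2$ otherwise.

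Adjoin an isolated point $*$ to the first copy of $\Theta$. By \eqref{eq_hall}, (R1) applies to
\[
 P=\frac{\nu_j}{b_j}+\Big(1-\frac{m_j}{b_j}\Big)\delta_*,\qquad Q=\pi,\qquad\Gamma=\{d\le2j/L\}\cup(\{*\}\times\Theta).
\]
Restrict the resulting coupling to $\Theta^2$ and multiply it by $b_j$. This transports $\nu_j$, over distances at most $2j/L$, to a measure $v_j\pi$ with $0\le v_j\le b_j$. Let $v=\sum_jv_j$. Then $v\le\sum_jb_j<\infty$ and $\pi(v)=\sum_jm_j\le C\tau$. Using these transports and leaving $g\ind_S\pi$ in place costs at most $\sum_jm_j(2j/L)^p\le C\tau$. This proves \eqref{eq_spread}.

\textbf{Step 5: the upper bound.}
By \eqref{eq_spread} and Lemma~\ref{lem_linear}(i), $[v]\le CI^{1/p}$. The triangle inequality, Lemma~\ref{lem_linear}(ii), \eqref{eq_lin} and $Z\ge\frac12$ now give
\[
 W\le p[\tilde g]+CI^{1/p}\le p[g\ind_S]+CI^{1/p}\le2p[h]+CI^{1/p}.
\]
By Step 1, the right-hand side is at most $C[h]$.
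\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor_main}]
Let $\pi=\mu_{\Phi_1}$ and $h=\Phi_2-\Phi_1\in\cH(0,2M)$. The density $\ell=\rd\pi/\rd\mu$ takes values in $[e^{-M},e^M]$. In case (d), $\pi$ therefore satisfies \eqref{eq_LC} with $\kappa e^M$ in place of $\kappa$. By Proposition~\ref{prop_div} with $L=0$ and Proposition~\ref{prop_W}(iii), $\fd(\pi,\pi_h)$ is comparable to $N_\pi(h)$, with constants of the stated kind.

It remains to compare $N_\pi$ and $N_\mu$. In cases (a) and (b), use \eqref{eq_centre}. In cases (c) and (d), $\ell$ is $Le^M$-Lipschitz and
\begin{equation}\label{eq_product}
 \Cov_\pi(f,h)=\Cov_\mu\big((f-\pi(f))\,\ell,\,h\big).
\end{equation}
If $f$ is $1$-Lipschitz for $d\wedge D$, then $(f-\pi(f))\ell$ is $e^M(2+LD)$-Lipschitz for $d\wedge D$. In case (d), let $\ell_n$ be the smooth approximations of $\ell$. By the product rule and Lemma~\ref{lem_poincare}, the gradient of $(f-\pi(f))\ell_n$ has $L^q_\mu$ norm at most $C\|\nabla f\|_{L^q_\pi}$, and we let $n\to\infty$. In both cases $N_\pi\le CN_\mu$. The reverse inequality follows in the same way from $\mu=\pi_{-\Phi_1}$.
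\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_explicit}]
Lipschitz functions extend from the support of $\mu$ with the same constant, so we may work on the support. Let $\pi=\mu_{\Phi_1}$, $h=\Phi_2-\Phi_1$, $Z_i=Z_{\Phi_i,\mu}$, $\ell_i=e^{-\Phi_i}/Z_i$ and $W=\W_1(\pi,\pi_h)$. For $1$-Lipschitz $f$,
\[
 \frac{\rd}{\rd t}\pi_{th}(f)=-\Cov_{\pi_{th}}(f,h),\qquad
 \frac{\rd^2}{\rd t^2}\pi_{th}(f)=\pi_{th}\big((f-\pi_{th}(f))(h-\pi_{th}(h))^2\big).
\]
The second derivative is at most $D\Var_{\pi_{th}}(h)$ in absolute value. Taylor's formula and Kantorovich--Rubinstein duality give
\[
 |W-[h]_{1,\pi}|\le DJ,\qquad J:=\int_0^1\Var_{\pi_{th}}(h)\,\rd t=\pi(h)-\pi_h(h)=\Cov_\mu(\ell_1-\ell_2,h).
\]
Since $h$ is $2L$-Lipschitz, $J\le2LW$, and so $[h]_{1,\pi}\le(1+2LD)W$. Since $\ell_i$ is $(L/Z_i)$-Lipschitz, $W\le[h]_{1,\pi}+2LD\,(Z_1\wedge Z_2)^{-1}[h]_{1,\mu}$. Finally, \eqref{eq_product} and its analogue for $1/\ell_1$ give
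\[
 [h]_{1,\pi}\le\frac{1+LD}{Z_1}[h]_{1,\mu},\qquad[h]_{1,\mu}\le(1+LD)\,Z_1\exp(\|\Phi_1\|_{L^\infty_\mu})\,[h]_{1,\pi}.
\]
Combining these inequalities proves both bounds.
\end{proof}

\section{Proof of necessity}\label{app_nec}

\begin{proof}[Proof of Proposition~\ref{prop_nec}]
For a nonempty Borel set $A$ and $r\ge1$, let $u=L(r-d(\cdot,A))_+$ and $\eta=\pi(A^r)$. The function $u$ is $L$-Lipschitz, takes values in $[0,Lr]$, equals $Lr$ on $A$, and vanishes outside $A^r$. The constants below do not depend on $A$ or $r$.

Proof of (i): Let $k=1,2,1,p$ in cases (a), (b), (c), (d) respectively. In every case $N_\pi(h)\le C\|h\|_k$, and for every Borel set $B$,
\begin{equation}\label{eq_sets}
 \pi_h(B)\le2\pi(B^1)+C\,\fd(\pi,\pi_h)^k .
\end{equation}
In case (a) this is immediate. In case (b) it follows from $\pi_h(B)^{1/2}\le\pi(B)^{1/2}+\dHel(\pi,\pi_h)$ and $\dHel^2\le\dKL$. In cases (c) and (d), apply Markov's inequality to the event $d(X,Y)>1$ under an optimal coupling.

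Suppose that $\eta\le e^{-Lr}$, and take $h=-u$. Then $E:=\pi(e^u-1)\le1$, so $\pi(e^u)\le2$. Let $B=A^{r-1}$. Then $B^1\subset A^r$, and $u\le L$ outside $B$. By \eqref{eq_sets} and the assumed upper bound,
\[
 E\le2\pi_h(B)+e^L\eta\le C\eta+C\pi(u^k).
\]
There is $C'$ such that $Cs^k\le\frac12(e^s-1)+C'$ for all $s\ge0$. Integrating this over $A^r$ with $s=u$ gives $E\le C_1\eta$, where $C_1=2(C+C')$.

Put $T(t)=\int_0^te^{-Ls}\pi(A^s)\,\rd s$. By Fubini's theorem, $E=Le^{Lr}T(r)$. With $c=L/C_1$, we have shown that $cT(r)\le e^{-Lr}\pi(A^r)$. The same argument applies to each $t\in[1,r]$ in place of $r$, because $\pi(A^t)\le e^{-Lt}$. Hence $cT\le T'$ almost everywhere on $[1,r]$. As $T$ is absolutely continuous,
\[
 e^{-Lr}\pi(A^r)\ge cT(r)\ge ce^{c(r-1)}T(1)\ge ce^{c(r-1)-L}\pi(A).
\]
Lemma~\ref{lem_local} applies with $\delta=e^{-Lr}$ and $\theta=c^{-1}e^{c+L}e^{-(L+c)r}$. Letting $r\to\infty$ gives $\lambda(\pi)\ge L+c>L$.

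Proof of (ii): Case (d) is covered by Proposition~\ref{prop_rates}(iii). In the other cases, suppose that $\lambda(\pi)=0$. By Lemma~\ref{lem_local} with $\delta=\theta=\frac12$, for every $r$ there is $A$ with $\eta\le\frac12$ and $\pi(A)>\eta/2$. In particular $\eta>0$. Take $h=u$, which is centred. Then $1-\eta\le Z\le1$, so $g\le1+2\eta$. It follows that
\begin{gather*}
 \dTV(\pi,\pi_h)\le2\eta,\qquad\W_1(\pi,\pi_h)\le2D\eta,\\
 \dHel(\pi,\pi_h)^2\le\dKL(\pi_h\Vert\pi)\le2\eta,\qquad\dKL(\pi\Vert\pi_h)=\pi(u)+\log Z\le Lr\eta .
\end{gather*}
On the other hand, $\|u-\pi(u)\|_1\ge\|u\|_1\ge Lr\eta/2$. By Lemma~\ref{lem_median}(i), $\Var_\pi(u)\ge L^2r^2\eta/4$ and, for $r\ge D$,
\[
 [u]_{1,\pi}\ge\Cov_\pi\big((u/L)\wedge D,\,u\big)\ge DLr\eta/4 .
\]
In each of the cases (a)--(c), $\fd(\pi,\pi_h)/N_\pi(h)\to0$ as $r\to\infty$. This contradicts the assumed lower bound.
\end{proof}

\end{document}
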